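\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\BNN}{\operatorname{BNN}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Almost No Boolean Function Has a $k$-Nearest-Neighbour\\
Representation with Boolean Prototypes for $k\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-nearest-neighbour representation of a Boolean function labels each
point of $\{0,1\}^n$ by a majority vote of the $k$ closest prototypes. We
consider prototypes that are distinct points of the cube. Anthony showed
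that almost every function needs more than $0.227\cdot2^n$ of them,
whatever the value of $k$, and left open the best constant in such a bound.

We prove that the best constant is $1/2$, because almost every function has
no representation with $k\geq2$, of any size. Under the standard requirement
that the $k$ closest prototypes be strictly separated from the others, the
proportion of functions with such a representation is asymptotic to
$\sqrt{2/\pi}\,2^{-n/2}$. The proportion still tends to zero if distance
ties are allowed whenever they cannot affect the vote.

Allowing these ties does make voting useful for structured functions. Every
symmetric threshold function then needs only $O(n^5)$ Boolean prototypes,
and almost every symmetric function needs only a vanishing fraction of the
cube. Both statements are false for $k=1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Every Boolean function $f$ on $\{0,1\}^n$ can be computed by a
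nearest-neighbour rule whose prototypes lie in the cube, since one may store
the whole truth table. The least number of prototypes required is denoted by
$\BNN(f)$. Letting the $k$ closest prototypes vote appears to offer more
freedom. A prototype no longer has to carry the value of $f$ at its own
location, and $k$ may be chosen to suit the function. We show that, for
almost every function, this freedom cannot be used at all.

Nearest-neighbour and $k$-nearest-neighbour representations of Boolean
functions were introduced by Hajnal, Liu, and Tur\'an \cite{HLT22}. DiCicco,
Podolskii, and Reichman \cite{DPR25} related the voting model, with real or
Boolean prototypes, to order statistics of linear forms and to circuits. The
work closest to ours is that of Anthony \cite{Ant26}. By counting labelled
subsets of the cube, he proved that almost every function needs
$(c_\ast-o(1))2^n$ Boolean prototypes simultaneously for all $k$, where
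$c_\ast=0.227092\ldots$ \cite[Corollary~3.7]{Ant26}. For $k=1$ he used
percolation to show that the sharp constant is $1/2$
\cite[Theorem~7.1]{Ant26}. The best constant valid for all $k$ is among his
open problems \cite[Section~9]{Ant26}.

For $k\geq2$, all three papers require the $k$th closest prototype to be
strictly nearer than the next, at every point. We call such representations
\emph{separated}. Hamming distances are often tied, so an impossibility
result could be merely a consequence of this requirement. We therefore also
treat \emph{tie-tolerant} representations, in which ties are allowed provided
that every way of breaking them gives the correct answer. For $k=1$ this is
the usual convention.

Our main result, Theorem~\ref{thm:main}, concerns a uniformly random function
$F_n$. For large $n$, the probability that $F_n$ has a tie-tolerant
representation with $m$ prototypes and $2\leq k\leq m-2$, for any $m$ and
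$k$, is at most $\exp(-2^n/n^8)$. The case $k=m-1$ is exceptional, because it
is a farthest-neighbour rule. It represents every balanced function, and
these functions account for the asymptotic formula
\[
 \Pr(F_n\text{ has a separated representation for some }k\geq2)
 \sim\sqrt{2/\pi}\;2^{-n/2}.
\]
The corresponding tie-tolerant probability also tends to zero. Under either
convention, therefore, $c_\ast$ can be replaced by $1/2$ and by no larger
constant.

The proof starts from Anthony's bichromatic components. We show that the
distance at which a vote is decided is constant on each of them. For a random
function this means that, on most of the cube or most of one parity class,
the function records whether a Hamming ball of fixed radius contains enough
positive prototypes. There are then about as many choices for those
prototypes as there are patterns to be produced, so direct counting gives
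nothing.

The main step, Theorem~\ref{thm:balls}, shows that thresholding sums over
balls of radius $1\leq r\leq n-2$ produces at most $2^{(1-\delta)2^n}$
patterns for large $n$, with $\delta>0$ independent of $r$. This is a
deterministic counterpart of the theorem of Kim and Roche \cite{KR98} and
Talagrand \cite{Tal99} that the binary perceptron has capacity less than one.
Their matrices have independent random rows. We use the spectrum of the ball
instead.

Tie-tolerant voting is nevertheless powerful for symmetric functions. For
$k=1$, symmetric threshold functions can require exponentially many Boolean
prototypes \cite{HLT22}, the exact number being given by a covering design
\cite[Theorem~5.1]{Ant26}, and a random symmetric function typically requires
$(11/20+o(1))2^n$ \cite[Section~8]{Ant26}. We construct tie-tolerant voting
representations of sizes $O(n^5)$ and $O(2^n(\log n)^3/n)$, respectively.

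Section~\ref{sec:definitions} fixes the definitions, and
Section~\ref{sec:structure} gives the structural constraints.
Section~\ref{sec:balls} counts threshold patterns, and
Section~\ref{sec:random} proves the main theorem. The constructions are in
Section~\ref{sec:symmetric}, and Section~\ref{sec:open} lists open problems.

\section{Definitions, notation, and the antipodal symmetry}
\label{sec:definitions}

Put $V_n=\{0,1\}^n$ and $M=2^n$. Write $|x|$ for Hamming weight, $d_H$ for
Hamming distance, and $\bar x$ for the antipode of $x$. For $P\subseteq V_n$,
let $\bar P$ be the set of antipodes of its points. The ball of radius $r$
about $x$ is $B_r(x)$, and its size is $v_r$. For $f:V_n\to\{0,1\}$, put
$\tilde f=2f-1$. We call $f$ \emph{balanced} if $\sum_x\tilde f(x)=0$.

Let $P,N\subseteq V_n$ be disjoint sets of positive and negative prototypes,
let $m=|P|+|N|$, and let $1\leq k\leq m$. As in \cite{Ant26}, prototypes may
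not be repeated. The pair $(P,N)$ is a \emph{tie-tolerant $k$-representation}
of $f$ if, for every $x$ and every listing of the prototypes in non-decreasing
order of distance from $x$, we have $f(x)=1$ exactly when at least $k/2$ of
the first $k$ prototypes are positive. It is \emph{separated} if, at every
$x$, the set of the first $k$ prototypes does not depend on the listing. It
is \emph{proper} if $2\leq k\leq m-2$. Thus $\BNN(f)$ is the least size $m$
of a tie-tolerant $1$-representation. If $k=m$, then $f$ is constant.

As in \cite{DPR25}, we express votes through order statistics. Given quotas
$1\leq p\leq|P|$ and $1\leq q\leq|N|$, let $a(x)$ be the $p$th smallest
distance from $x$ to $P$, and $b(x)$ the $q$th smallest distance from $x$ to
$N$, counted with multiplicity. We call $(P,p;N,q)$ a \emph{quota system} for
$f$ if
\[
 a(x)<b(x)\ \text{ when }f(x)=1,\qquad b(x)<a(x)\ \text{ when }f(x)=0.
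\]
Its \emph{order} is $k=p+q-1$, and it is proper if $2\leq k\leq m-2$.

\begin{lemma}\label{lem:quota}
Let $f$ be non-constant.
\begin{enumerate}
\item The pair $(P,N)$ is a tie-tolerant $k$-representation of $f$ if and only
if $(P,\lceil k/2\rceil;N,\lfloor k/2\rfloor+1)$ is a quota system for $f$.
\item If $(P,p;N,q)$ is a quota system for $f$ of order $k$, then the
\emph{antipodal system} $(\bar N,|N|+1-q;\bar P,|P|+1-p)$ is a quota system for
$f$ of order $m-k$. Its distance functions are $n-b$ and $n-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\lceil k/2\rceil$ and $q=\lfloor k/2\rfloor+1$. The first $k=p+q-1$
entries of a listing contain at least $p$ positive or at least $q$ negative
prototypes, but not both. Both outcomes occur in a representation of $f$, so
$p\leq|P|$ and $q\leq|N|$. The vote is positive exactly when the $p$th
positive prototype precedes the $q$th negative one. This holds in every
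listing if $a(x)<b(x)$, and in none if $b(x)<a(x)$. If $a(x)=b(x)$, either
order is possible. This proves Part~1. Part~2 follows from
$d_H(x,\bar y)=n-d_H(x,y)$.
\end{proof}

On $\mathbb R^{V_n}$ we use the normalised inner product
$\langle u,u'\rangle=M^{-1}\sum_xu(x)u'(x)$ and the normalised norms
$\|\cdot\|_1\leq\|\cdot\|_2$. The \emph{ball operator}
$(A_ru)(x)=\sum_{y\in B_r(x)}u(y)$ is symmetric and has operator norm $v_r$.

Two standard inequalities will be used repeatedly. By the edge-isoperimetric
inequality \cite{Har64}, at least $|A|\log_2(M/|A|)$ cube edges leave any
non-empty $A\subseteq V_n$. In particular, at least $\min\{|A|,M-|A|\}$ do. By
Talagrand's inequality \cite{Tal95}, there are absolute constants $K,c>0$ such
that, if $\varphi:\mathbb R^{V_n}\to\mathbb R$ is convex and $L$-Lipschitz for
$\|\cdot\|_2$, and $g$ is uniform in $\{-1,1\}^{V_n}$, then
\begin{equation}\label{eq:talagrand}
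 \Pr\bigl(|\varphi(g)-\E\varphi(g)|>s\bigr)\leq K\exp(-cs^2M/L^2)
 \qquad(s>0).
\end{equation}

\section{Structural constraints}
\label{sec:structure}

Following \cite{Ant26}, let $H_f$ be the graph on $V_n$ formed by the cube
edges along which $f$ changes. Its components are the \emph{bichromatic
components}. Define the \emph{colour} of $x$ to be $f(x)+|x|$ modulo two. A
cube edge belongs to $H_f$ exactly when its ends have the same colour.

\subsection{The radius of a bichromatic component}

For $k=1$, the prototype set is a union of bichromatic components
\cite[Proposition~4.1]{Ant26}. That statement is the radius-zero case of the
next lemma.

\begin{lemma}[Constant radius]\label{lem:radius}
Fix a quota system for $f$, and let $C$ be a bichromatic component with at
least two points. There is an integer $r$, the \emph{radius} of $C$, such that
for $x\in C$,
\[
 (a(x),b(x))=
 \begin{cases}(r,r+1),&f(x)=1,\\ (r+1,r),&f(x)=0.\end{cases}
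\]
In the antipodal system the radius of $C$ is $n-1-r$. If the system is proper,
then $1\leq r\leq n-2$.
\end{lemma}

\begin{proof}
Each of $a$ and $b$ changes by at most one along a cube edge. If $x$ and $y$
are adjacent, with $f(x)=1$ and $f(y)=0$, then
\[
 a(y)\leq a(x)+1\leq b(x)\leq b(y)+1\leq a(y).
\]
Equality holds throughout, and the first assertion follows because $C$ is
connected. The second follows from Part~2 of Lemma~\ref{lem:quota}. If $r=0$,
then $a$ and $b$ each vanish somewhere. Since prototypes are distinct, this
forces $p=q=1$, so the order is one. The same argument in the antipodal system
shows that $r=n-1$ forces the order to be $m-1$.
\end{proof}

\subsection{The components of a random function}

Call $f$ \emph{regular} if it has bichromatic components $C_0$ and $C_1$, of
colours $0$ and $1$, such that the following conditions hold.
\begin{enumerate}
\item[(R1)] The set $R=V_n\setminus(C_0\cup C_1)$ has at most $2M/n$ points.
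\item[(R2)] More than $M$ cube edges join $C_0$ to $C_1$.
\item[(R3)] For each parity class $X$ of the cube and each $1\leq r\leq n$,
we have $\|A_r(\tilde f\one_X)\|_2\leq\sqrt{v_r}+v_r/n$.
\end{enumerate}
By (R2), both components have at least two points, so $f$ is non-constant.
The existence of giant components is classical \cite{Sap75}. We give a short
proof because we need a very small failure probability.

\begin{lemma}\label{lem:regular}
For all sufficiently large $n$, a uniformly random Boolean function is regular
with probability at least $1-2\exp(-2M/n^8)$.
\end{lemma}

\begin{proof}
The colours are independent uniform bits. Call $y$ \emph{bad} if $B_1(y)$
misses a colour, or if two equally coloured points of $B_2(y)$ are not joined
by a path of their colour within $B_3(y)$.

Two points of $B_2(y)$ are joined by a shortest path, of length at most four,
within $B_2(y)$. Translating this path in each unused direction gives at least
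$n-4$ internally disjoint paths between them within $B_3(y)$, each with at
most five internal points. Hence $y$ is bad with probability at most
$2^{-n}+n^4(31/32)^{n-4}\leq e^{-n/40}$.

Since $v_6\leq n^6$, any set of at least $M/n^2$ points contains
$\ell=\lceil M/n^8\rceil$ points at pairwise distances at least seven. Such
points are bad independently. The probability that at least $M/n^2$ points are
bad is therefore at most
\[
 \binom M\ell e^{-n\ell/40}\leq\bigl(en^8e^{-n/40}\bigr)^\ell
 \leq\exp(-2M/n^8).
\]
By Chernoff's bound, except with probability $e^{-\Omega(M)}$, at least $M/5$
of the $M/2$ edges in each direction join different colours. The norm in (R3)
is a convex $v_r$-Lipschitz function of $\tilde f$ with mean at most
$\sqrt{v_r}$, so by \eqref{eq:talagrand} condition (R3) fails with probability
$\exp(-\Omega(M/n^2))$. Assume that none of these three exceptional events
occurs.

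Suppose that a colour class is partitioned into unions of components $A$ and
$A'$, each with at least $M/n$ points. The set of points within distance one
of $A$ avoids $A'$, so at least $M/n$ edges leave it. Thus at least $M/n^2$
points $y$ are at distance exactly two from $A$. Each is bad, since a point of
this colour in $B_1(y)$ would lie in $A'$, whereas $B_2(y)$ meets $A$. Hence
no such partition exists.

Each colour class has at least $M/5$ points. It has a component with at least
$M/n$ points, since otherwise adding components one at a time would produce a
forbidden partition. Fewer than $M/n$ points of the class lie outside this
component. This gives (R1), and at least $nM/5-n|R|>M$ edges join the two
components.
\end{proof}

\section{Counting threshold patterns of Hamming balls}
\label{sec:balls}

\begin{theorem}[Few threshold patterns]\label{thm:balls}
There are absolute constants $\delta>0$ and $n_0$ with the following property.
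Let $n\geq n_0$, let $1\leq r\leq n-2$, and let $\theta:V_n\to\mathbb R$. As
$P$ ranges over the subsets of $V_n$, at most $2^{(1-\delta)M}$ distinct
functions arise as
\[
 x\longmapsto\one_{\{|P\cap B_r(x)|\geq\theta(x)\}}.
\]
\end{theorem}

The range of radii cannot be extended in either direction. Radius zero
produces every function, and radius $n-1$ produces every balanced function.

Writing $g=2\cdot\one_P-1$ and redefining $\theta$, we must count the vectors
$\sgn(A_rg-\theta)$ with $g\in\{-1,1\}^{V_n}$, where $\sgn0=1$. We shall show
that all but an exponentially small proportion of the inputs $g$ are mapped
into an exponentially small proportion of the possible outputs.

\subsection{A spectral criterion}

Let $E_j$ be the span of the characters $x\mapsto(-1)^{\sum_{i\in I}x_i}$ with
$|I|=j$. Put $d_j=\binom nj/M$ and $d(J)=\sum_{j\in J}d_j$. Given real numbers
$\mu_0,\ldots,\mu_n$, let $T$ be the operator that multiplies $E_j$ by
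$\mu_j$. Let $T_J$ agree with $T$ on $E_j$ for $j\in J$ and vanish on the other
$E_j$. Characters have modulus one, so in the standard basis
\begin{equation}\label{eq:rows}
 \sum_y(T_J)_{xy}^2=\sum_{j\in J}d_j\mu_j^2,
 \qquad
 |(T_J)_{xy}|\leq\sum_{j\in J}d_j|\mu_j|.
\end{equation}

Let $Z$ be a standard normal variable, with density $\phi$, and let $[u]_\tau$
denote the truncation of $u$ to $[-\tau,\tau]$, applied pointwise to vectors.
We need two further known results. The mean central limit theorem
\cite{Gol10} gives, for independent uniform signs $g_i$, real $c_i$, and
$1$-Lipschitz $\varphi:\mathbb R\to\mathbb R$,
\begin{equation}\label{eq:clt}
 \Bigl|\E\varphi\Bigl(\sum_ic_ig_i\Bigr)
 -\E\varphi\Bigl(\bigl(\textstyle\sum_ic_i^2\bigr)^{1/2}Z\Bigr)\Bigr|
 \leq\max_i|c_i|.
\end{equation}
Next, if $\mathcal U\subseteq\mathbb R^{V_n}$ is a subspace of dimension
$\ell$, then $\{[h]_\tau:h\in\mathcal U\}$ has pseudo-dimension at most $\ell$
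\cite[Chapter~11]{AB99}. By Haussler's packing theorem \cite{Hau95}, for
$0<\eps\leq\tau$ this class has an $\eps$-net for $\|\cdot\|_1$ of size at most
\begin{equation}\label{eq:net}
 e(\ell+1)(4e\tau/\eps)^\ell.
\end{equation}
It is essential below that this bound does not involve $M$.

\begin{proposition}\label{prop:criterion}
For every $0<\sigma_0\leq1$ there is $\eta>0$ such that, for every
$\Lambda\geq1$, there is $\delta>0$ for which the following holds for all
sufficiently large $n$. Let $W\subseteq J\subseteq\{0,\ldots,n\}$, put
$\sigma=(\sum_{j\in W}d_j\mu_j^2)^{1/2}$, and suppose that
\begin{enumerate}
\item[(i)] $\sum_{j\in J}d_j\mu_j^2=1$, and every entry of $T_J$ has modulus
at most $\eta$;
\item[(ii)] $|\mu_j|\leq\Lambda$ for $j\in J$, and
$\Lambda^2(1-d(J))\leq\eta$;
\item[(iii)] $\sigma\geq\sigma_0$, and $d(W)\leq10^{-6}\sigma^2$.
\end{enumerate}
Then, for each $\theta\in\mathbb R^{V_n}$, there are at most $2^{(1-\delta)M}$
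vectors $\sgn(Tg-\theta)$ with $g\in\{-1,1\}^{V_n}$.
\end{proposition}

\begin{proof}
Put $\eps=10^{-3}\sigma_0^2$, $\tau=50/\eps$, and $\gamma=\sigma^2/2\leq1/2$.
We shall choose $\eta\leq\eps$. Let $\mathcal U$ be the span of $\theta$ and
the spaces $E_j$ with $j\notin J$. By (ii),
$\dim\mathcal U\leq\eta M/\Lambda^2+1$. Every vector to be counted has the form
\[
 u=\sgn(T_Jg+h),\qquad h\in\mathcal U.
\]
Where $h$ is large, $u$ tends to follow the sign of $h$. Where $h$ is small,
$u$ is correlated with $T_Wg$, which lies in a space of small dimension. To
measure both effects together, define
\[
 D(y,z,t)=|y+t|-\bigl|y-z+t-\gamma[t]_1\bigr|,
 \qquad
 \Gamma(g,h)=\frac1M\sum_xD\bigl((T_Jg)(x),(T_Wg)(x),h(x)\bigr).
\]
The inequality $|s|-|s-s'|\leq s'\sgn s$ gives
\begin{equation}\label{eq:upper}
 \Gamma(g,h)\leq\langle u,T_Wg\rangle+\gamma\langle u,[h]_1\rangle
 \qquad\text{when }u=\sgn(T_Jg+h).
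\end{equation}

\medskip\noindent
\emph{Claim 1.} For every fixed $h\in\mathbb R^{V_n}$ and uniform $g$, we have
$\E\Gamma(g,h)\geq0.047\sigma^2$.

The function $G(s,t)=\E|sZ+t|$ is even in $t$ and non-decreasing in $s\geq0$
and in $|t|$. Moreover, $\partial_sG(s,t)=2\phi(t/s)$, and
$\partial_tG(1,t)=\Pr(|Z|\leq t)$ for $t\geq0$. Put
$s=\sqrt{1-\sigma^2}\leq1-\gamma$ and $t'=t-\gamma[t]_1$. If $|t|\geq1$, then
\[
 G(1,t)-G(s,t')\geq G(1,t)-G(1,t')\geq\gamma\Pr(|Z|\leq1/2)\geq\sigma^2/20.
\]
If $|t|\leq1$, then
\[
 G(1,t)-G(s,t')\geq G(1,t)-G(1-\gamma,t)\geq2\gamma\phi(2)\geq\sigma^2/20.
\]
The rows of $T_J$ and $T_J-T_W$ have Euclidean lengths $1$ and $s$. By
\eqref{eq:rows}, Cauchy--Schwarz, and (iii), the entries of $T_W$ have modulus
at most $\sigma\sqrt{d(W)}\leq10^{-3}\sigma^2$. Applying \eqref{eq:clt} to
both terms of $D$ gives
$\E\Gamma(g,h)\geq\sigma^2/20-2\eta-10^{-3}\sigma^2$, which proves Claim~1.

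\medskip
Let $\mathcal N$ be an $\eps$-net for $\{[h]_\tau:h\in\mathcal U\}$ as in
\eqref{eq:net}. Then $\ln|\mathcal N|\leq K_1(\eta M/\Lambda^2+1)$, where $K_1$
depends only on $\sigma_0$. Let $\Pi$ be the orthogonal projection onto
$\bigoplus_{j\in W}E_j$. Call a sign vector $g$ a \emph{typical input} if
\[
 \|T_Jg\|_2\leq2,\qquad\|T_Wg\|_2\leq2\sigma,\qquad
 \Gamma(g,h')\geq0.047\sigma^2-\eps\quad(h'\in\mathcal N).
\]
Call a sign vector $u$ a \emph{typical output} if
\[
 \|\Pi u\|_2\leq2\cdot10^{-3}\sigma,\qquad
 \langle u,[h']_1\rangle\leq\eps\quad(h'\in\mathcal N).
\]

\medskip\noindent
\emph{Claim 2.} There are $\eta,c_1>0$, depending only on $\sigma_0$, such that
the proportions of sign vectors that are atypical inputs or atypical outputs
are $O(\exp(-c_1M/\Lambda^2))$.

For uniform sign vectors, the three norms above have means at most $1$,
$\sigma$, and $10^{-3}\sigma$, and the inner products have mean zero. All are
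convex and $\Lambda$-Lipschitz. Each $\Gamma(\cdot,h')$ is a difference of two
convex $\Lambda$-Lipschitz functions. By Claim~1, a failure of any condition
requires one of these $3|\mathcal N|+3$ convex functions to deviate from its
mean by more than $\eps/2$. By \eqref{eq:talagrand}, each such deviation has
probability at most $K\exp(-2c_1M/\Lambda^2)$, where $c_1=c\eps^2/8$. Taking
$\eta=\min\{\eps,c_1/K_1\}$ proves Claim~2.

\medskip\noindent
\emph{Claim 3.} If $g$ is a typical input and $h\in\mathcal U$, then
$u=\sgn(T_Jg+h)$ is not a typical output.

The function $D$ is $2$-Lipschitz in $t$ and satisfies $|D|\leq|z|+1$. If
$|y|+|z|+1\leq\tau$, it is constant for $t\geq\tau$ and constant for
$t\leq-\tau$. In all cases, therefore,
\[
 |D(y,z,t)-D(y,z,[t]_\tau)|\leq2(|y|+|z|+1)^2/\tau.
\]
As $g$ is typical, $|\Gamma(g,h)-\Gamma(g,[h]_\tau)|\leq50/\tau=\eps$. Choose
$h'\in\mathcal N$ with $\|[h]_\tau-h'\|_1\leq\eps$. Then
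\[
 \Gamma(g,h)\geq\Gamma(g,h')-3\eps\geq0.047\sigma^2-4\eps\geq0.043\sigma^2.
\]
We also have $\|[h]_1-[h']_1\|_1\leq\eps$. If $u$ were typical,
\eqref{eq:upper} would give
\[
 \Gamma(g,h)\leq\|\Pi u\|_2\|T_Wg\|_2+2\gamma\eps\leq0.005\sigma^2.
\]
This contradiction proves Claim~3.

\medskip
Every vector $\sgn(Tg-\theta)$ is thus an atypical output or the image of an
atypical input. Claim~2 completes the proof.
\end{proof}

\subsection{The eigenvalues of a large ball}

For $j\geq1$, the eigenvalue $\lambda_j$ of $A_r$ on $E_j$ is the coefficient
of $t^r$ in $(1-t)^{j-1}(1+t)^{n-j}$. This is a Krawtchouk polynomial in $j-1$,
and it satisfies the standard difference equation \cite[Chapter~5]{MS77}
\begin{equation}\label{eq:difference}
 (n-j)\lambda_{j+1}+(j-1)\lambda_{j-1}=(n-1-2r)\lambda_j
 \qquad(1\leq j\leq n-1).
\end{equation}
Put $z_j=(n-2j)/\sqrt n$ and $J(\zeta)=\{j:|z_j|\leq\zeta\}$. For fixed
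$\zeta>0$, the de Moivre--Laplace theorem gives
\begin{equation}\label{eq:moivre}
 d_j\sim\frac{2\phi(z_j)}{\sqrt n}\ \text{ uniformly on }J(\zeta),
 \qquad
 1-d(J(\zeta))\to\Pr(|Z|>\zeta)\leq\frac{2\phi(\zeta)}\zeta.
\end{equation}

For large radii, the quantities $d_j\lambda_j^2$ are spread evenly over the
central levels, although the weights $d_j$ decay. We prove this with an almost
conserved quadratic form, a familiar device for orthogonal polynomials (see,
for example, \cite{Kra01}).

\begin{lemma}\label{lem:flat}
Let $n\to\infty$ and $r\to\infty$ with $r\leq(n-1)/2$. There are numbers
$\nu=\nu(n,r)>0$ such that, for every fixed $\zeta>0$,
\[
 \max_{j\in J(\zeta)}\nu\lambda_j^2\phi(z_j)\leq1+o(1),
 \qquad
 \nu\sum_{j\in J(\zeta)}d_j\lambda_j^2\longrightarrow\zeta.
\]
\end{lemma}

\begin{proof}
Put $\psi_j=\lambda_j\binom{n-1}{j-1}^{1/2}$, $\beta_j=\sqrt{j(n-j)}$, and
$\alpha=(n-1-2r)/2\geq0$. Equation \eqref{eq:difference} becomes
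$\beta_j\psi_{j+1}+\beta_{j-1}\psi_{j-1}=2\alpha\psi_j$. Define
\[
 \chi_j=\beta_j\psi_{j+1}-\alpha\psi_j=\alpha\psi_j-\beta_{j-1}\psi_{j-1},
 \qquad\omega_j=\beta_j^2-\alpha^2,
\]
and $Q_j=\beta_j^2(\psi_j^2+\psi_{j+1}^2)-2\alpha\beta_j\psi_j\psi_{j+1}$.
Expanding gives
\begin{align}
 Q_j&=\chi_j^2+\omega_j\psi_j^2=\chi_{j+1}^2+\omega_j\psi_{j+1}^2,
 \label{eq:Q1}\\
 Q_j&=\omega_j(\psi_j^2+\psi_{j+1}^2)
   +\alpha(\psi_{j+1}\chi_{j+1}-\psi_j\chi_j).\label{eq:Q2}
\end{align}
Let $\omega=n^2/4-\alpha^2\geq rn/2$. Throughout $J(\zeta+1)$ we have
$\omega_j=\omega-(j-n/2)^2\sim\omega$. In this range $Q_j>0$. Otherwise two
consecutive $\psi_j$ would vanish, and the recurrence would give
$\lambda_1=\binom{n-1}r=0$.

By \eqref{eq:Q1},
\[
 |Q_{j+1}-Q_j|=|\omega_{j+1}-\omega_j|\,\psi_{j+1}^2
 \leq\frac{|n-2j-1|}{\omega_j}\,Q_j=O\Bigl(\frac{Q_j}{r\sqrt n}\Bigr).
\]
There are $O(\sqrt n)$ indices in the range, so $Q_j\sim Q$ uniformly, where
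$Q=Q_{\lfloor n/2\rfloor}$. Using \eqref{eq:Q1} again,
\[
 \psi_j^2\leq(1+o(1))Q/\omega,
 \qquad
 \alpha|\psi_j\chi_j|=O(nQ/\sqrt\omega)=o(\sqrt n\,Q).
\]
Now sum \eqref{eq:Q2} over the $(1+o(1))\zeta\sqrt n$ indices in $J(\zeta)$.
The last term telescopes, and we obtain
$\sum_{j\in J(\zeta)}\psi_j^2\sim\zeta\sqrt n\,Q/(2\omega)$. Finally,
$d_j\lambda_j^2=(n/j)\psi_j^2/M$ and $n/j\to2$ uniformly. With
$\nu=M\omega/(\sqrt n\,Q)$, both assertions follow, the first by
\eqref{eq:moivre}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
If the theorem fails, there is a sequence of triples $(n,r,\theta)$, with
$n\to\infty$ and $1\leq r\leq n-2$, giving $2^{(1-o(1))M}$ patterns. We show
that, along a subsequence, Proposition~\ref{prop:criterion} applies with fixed
$\sigma_0$ and $\Lambda$. This is a contradiction.

We take $J=J(\zeta)$ for a large constant $\zeta$, and let $T$ be the positive
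multiple of $A_r$ for which $\sum_{j\in J}d_j\mu_j^2=1$. Replacing $r$ by
$n-1-r$ multiplies $\lambda_j$ by $(-1)^{j-1}$ for $j\geq1$. As $0\notin J$ for
large $n$, this only changes the sign of $T_J$ and permutes its rows. It
therefore suffices to check (i)--(iii) when $r\leq(n-1)/2$. Passing to a
subsequence, either $r\to\infty$ or $r$ is constant.

Suppose that $r\to\infty$. Take $\sigma_0=1/2$, which determines $\eta$, and
let $\zeta\geq12$ and $W=J(\zeta)\setminus J(6)$. By Lemma~\ref{lem:flat},
$\sigma^2\to1-6/\zeta\geq1/2$. Since $\Pr(|Z|>6)<10^{-8}$, condition (iii)
holds for large $n$. The lemma also gives $\mu_j^2\leq2/(\zeta\phi(z_j))$ on
$J$. With $\Lambda^2=2/(\zeta\phi(\zeta))$, equations \eqref{eq:moivre} and
\eqref{eq:rows} yield
\[
 \Lambda^2(1-d(J))\leq\frac4{\zeta^2}+o(1),
 \qquad
 |(T_J)_{xy}|\leq\sqrt{\frac2\zeta}\int_{\mathbb R}\sqrt\phi+o(1).
\]
Thus (i) and (ii) hold if $\zeta$ is large enough.

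Suppose instead that $r\geq1$ is constant. Substituting $t/\sqrt n$ for $t$ in
the generating function of $\lambda_j$ gives $\exp(z_jt-t^2/2)+o(1)$, uniformly
for $j\in J$ and bounded complex $t$. Since $v_r\sim n^r/r!$, it follows that
$\lambda_j/\sqrt{v_r}=\Psi(z_j)+o(1)$ uniformly on $J$, where $\Psi$ is the
Hermite polynomial of degree $r$, normalised by $\E\Psi(Z)^2=1$. Choose a unit
interval $I$ on which $\Psi^2\geq10^7$, and put
\[
 W=\{j:z_j\in I\},\qquad\sigma_0^2=\frac12\int_I\Psi^2\phi.
\]
This determines $\eta$. Let $\rho=(\int_{|z|>\zeta}\Psi^2\phi)^{1/2}$, and take
$\zeta$ so large that $I\subseteq[-\zeta,\zeta]$ and $\rho\leq1/2$.

Since $\sum_{j=0}^nd_j\lambda_j^2=v_r$, we have $T=\kappa A_r/\sqrt{v_r}$ with
$1\leq\kappa\leq2$ for large $n$. Hence $\sigma\geq\sigma_0$ and
$\mu_j^2\geq10^6$ on $W$, which gives (iii). The entries of $T$ are $o(1)$, and
the rows of $T-T_J$ have length at most $2\rho+o(1)$. This gives (i) for large
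$\zeta$. Finally, $\Lambda=3\max_{|z|\leq\zeta}|\Psi(z)|$ bounds $|\mu_j|$ on
$J$ and grows only polynomially in $\zeta$. By \eqref{eq:moivre}, condition
(ii) also holds for large $\zeta$.
\end{proof}

\section{Voting representations of a uniformly random function}
\label{sec:random}

\begin{theorem}[Non-existence of voting representations]\label{thm:main}
Let $F_n$ be uniformly distributed among the Boolean functions on $V_n$.
\begin{enumerate}
\item For all sufficiently large $n$, the probability that $F_n$ has a proper
tie-tolerant representation is at most $\exp(-2^n/n^8)$.
\item The probability that $F_n$ has a separated $k$-representation for some
$k\geq2$ is
\[
 2^{-M}\binom M{M/2}+O\bigl(\exp(-2^n/n^8)\bigr)
 =(1+o(1))\sqrt{2/\pi}\;2^{-n/2}.
\]
\item The probability that $F_n$ has a tie-tolerant $k$-representation for
some $k\geq2$ tends to zero.
\end{enumerate}
\end{theorem}

The two large bichromatic components need not have the same radius. When they
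do not, we show that nearly all positive prototypes lie in one parity class,
which reduces the problem to a cube of one dimension less.

\begin{lemma}\label{lem:unequal}
Let $n$ be large and let $f$ be regular. Suppose that, in a quota system
$(P,p;N,q)$ for $f$, the components $C_0,C_1$ have radii $r$ and $r+1$ in some
order, where $1\leq r\leq n/2-1$. Then there is a parity class $X$ such that
\begin{equation}\label{eq:half}
 f(x)=\one_{\{|P\cap B_r(x)|\geq p\}}\qquad(x\in X\setminus R).
\end{equation}
Moreover, if $Y$ is the parity class whose distances from points of $X$ are
congruent to $r$ modulo two, then $|P\setminus Y|=O(M/\sqrt n)$, with an
absolute implicit constant.
\end{lemma}

\begin{proof}
Let $X$ be the parity class containing the positive points of the component of
radius $r$. For $x\in X\setminus R$, Lemma~\ref{lem:radius} gives $a(x)=r$ if
$f(x)=1$. If $f(x)=0$, then $x$ lies in the other component, so $a(x)=r+2$.
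This proves \eqref{eq:half}.

Put $v=v_{r+1}\geq v_2\geq n^2/2$, and note that $p\leq v$. Define
\[
 U(x)=|P\cap B_{r+1}(x)|+|P\cap B_r(x)|-2p,
 \qquad
 \Delta(x)=|P\cap B_{r+1}(x)|-|P\cap B_r(x)|.
\]
The two values of $a$ just found give $\Delta\leq\tilde fU$ on $X\setminus R$.
At every point, $\Delta-\tilde fU\leq3v$. Hence, by (R1),
\[
 \binom n{r+1}|P\setminus Y|=\sum_{x\in X}\Delta(x)
 \leq\sum_{x\in X}\tilde f(x)U(x)+\frac{6Mv}n.
\]
For $i\in\{r,r+1\}$, condition (R3) gives
\[
 \sum_{x\in X}\tilde f(x)|P\cap B_i(x)|
 =M\langle A_i(\tilde f\one_X),\one_P\rangle
 \leq M\Bigl(\sqrt v+\frac vn\Bigr)\leq\frac{3Mv}n.
\]
With radius $n$, it gives $|\sum_{x\in X}\tilde f(x)|\leq2M/n$. Therefore
$\binom n{r+1}|P\setminus Y|\leq16Mv/n$. The ratio $v_i/\binom ni$ increases
with $i$, and is $O(\sqrt n)$ at $i=\lfloor n/2\rfloor$. Since $r+1\leq n/2$,
the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
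For Part~1, we count the regular functions $f$ that have a proper quota system.
The radii of $C_0$ and $C_1$ lie in $[1,n-2]$. They differ by at most one,
because $\min\{a,b\}$ changes by at most one along an edge and, by (R2), the
components are adjacent.

If both radii equal $r$, then $f(x)=\one_{\{|P\cap B_r(x)|\geq p\}}$ outside
$R$. There are at most $nM$ choices of $(r,p)$, and $2^{o(M)}$ ways to alter a
function at no more than $2M/n$ points. By Theorem~\ref{thm:balls}, at most
$2^{(1-\delta+o(1))M}$ functions arise.

Otherwise the radii are $r$ and $r+1$. The antipodal system is also proper and
has radii $n-2-r$ and $n-1-r$, so we may assume that $r\leq n/2-1$. Apply
Lemma~\ref{lem:unequal} and put $P'=P\setminus Y$. There are $2^{o(M)}$ choices
of $(r,p,X,P')$. Fix one. Deleting the last coordinate maps each of $X$ and $Y$
bijectively onto $V_{n-1}$. For $x\in X$ and $y\in Y$, it reduces $d_H(x,y)$ by
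at most one, and $d_H(x,y)\neq r+1$. It therefore preserves the truth of
$d_H(x,y)\leq r$. Thus the right-hand side of \eqref{eq:half}, as a function on
$X$, is a pattern of Theorem~\ref{thm:balls} in dimension $n-1$, with radius
$r$ and thresholds $\theta(x)=p-|P'\cap B_r(x)|$. There are at most
$2^{(1-\delta)M/2}$ such patterns. Allowing for $R$, and for arbitrary values
of $f$ outside $X$, at most $2^{(1-\delta/2+o(1))M}$ functions arise. Part~1
now follows from Lemmas~\ref{lem:quota} and~\ref{lem:regular}.

For the other parts, it remains to consider a regular $f$ and $k=m-1$. The
quotas must then be $p=|P|$ and $q=|N|$, and $q-p\in\{0,1\}$. By
Lemma~\ref{lem:quota}, $(\bar N,\bar P)$ is a tie-tolerant $1$-representation
of $f$. Its prototypes carry their own function values, so
$S=\bar N\cup\bar P$ satisfies
\begin{equation}\label{eq:balance}
 \sum_{x\in S}\tilde f(x)=|N|-|P|\in\{0,1\}.
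\end{equation}
By Lemma~\ref{lem:radius}, a component $C_i$ that meets $S$ has radius zero and
is contained in $S$. Only $2^{o(M)}$ functions have a $1$-representation with
at most $2M/n$ prototypes. We may discard them, and so assume that $S$ contains
$C_0$ or $C_1$.

If the representation is separated, every point has a unique closest point in
$S$. Each point outside $S$ then has at most one neighbour in $S$, so at most
$|V_n\setminus S|$ edges leave $V_n\setminus S$. By (R2), $S$ contains both
$C_0$ and $C_1$. Hence $|V_n\setminus S|<M/2$, and the edge-isoperimetric
inequality forces $S=V_n$. As $M$ is even, \eqref{eq:balance} shows that $f$ is
balanced.

Conversely, let $f$ be balanced. Make every $y\in V_n$ a prototype with label
$1-f(\bar y)$, and take $k=M-1$. At $x$, only $\bar x$ is excluded from the
vote, so the majority label is $f(x)$. This representation is separated, and
Stirling's formula completes Part~2.

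For Part~3, we use Sapozhenko's theorem \cite{Sap75}, in the form stated in
\cite[Section~7]{Ant26}: with probability tending to one, all components but
the largest of a uniformly random induced subgraph of the cube are single
points. The expected number of isolated vertices of $H_{F_n}$ is one. Applying
the theorem to both colours, we may therefore assume that $|R|\leq n$. Then $S$
differs in at most $n$ points from $V_n$ or from a colour class. The colour
classes have indicators $(1\pm(-1)^{|x|}\tilde f(x))/2$, so the sum of
$\tilde f$ over either class is half its sum over $V_n$. By
\eqref{eq:balance}, $|\sum_x\tilde f(x)|\leq2n+2$. This event has probability
$O(n2^{-n/2})$.
\end{proof}

\begin{corollary}[The sharp simultaneous constant]\label{cor:half}
With probability tending to one, the least size of a tie-tolerant
$k$-representation of $F_n$, over all $k\geq1$, equals $\BNN(F_n)$. For each
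$\eps>0$, this size exceeds $(1/2-\eps)2^n$ with probability tending to one,
and $1/2$ cannot be replaced by a larger constant. The same statements hold if
representations with $k\geq2$ are required to be separated.
\end{corollary}

\begin{proof}
The first assertion follows from Part~3 of Theorem~\ref{thm:main}, which also
covers separated representations. By \cite[Theorem~7.1]{Ant26},
$\BNN(F_n)/2^n$ converges in distribution to a variable taking just the values
$1/2$ and $1$, each with positive probability.
\end{proof}

\section{Symmetric functions: savings from tie-tolerant voting}
\label{sec:symmetric}

The two-point limit law of \cite{Ant26} thus survives minimisation over $k$. We
now show that the results there on symmetric functions do not survive
tie-tolerant voting. The constructions use $p=q$, so that $k=2p-1$. They are
not claimed to be separated.

\subsection{Threshold functions}

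Let $TH_t^n(x)=1$ exactly when $|x|\geq t$. If $t/n$ tends to a limit other
than $0$, $1/2$, or $1$, then $\BNN(TH_t^n)$ is exponential in $n$
\cite[Section~5]{Ant26}.

\begin{proposition}\label{prop:threshold}
For all sufficiently large $n$ and every $1\leq t\leq n$, the function $TH_t^n$
has a tie-tolerant $k$-representation, for some $k$, with at most
$\binom{n+1}5$ prototypes.
\end{proposition}

\begin{proof}
When $p=q$, taking antipodes and exchanging labels turns a representation of
$TH_t^n$ into one of $TH_{n+1-t}^n$. We may therefore assume that
$t\leq(n+1)/2$. For $t=1$, use the origin and the unit vectors, with $k=1$.

For $t\geq2$, let $N$ consist of all points of weight four, and put
$p=q=\binom n4$. We seek a set $P$ of points of weight five such that
\begin{equation}\label{eq:meet}
 \text{the support of $x$ meets the supports of at least $p$ members of $P$}
 \iff|x|\geq t.
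\end{equation}
This suffices. If $|x|\leq n-4$, then $b(x)=|x|+4$, while a point of weight
five is at distance at most $|x|+3$ if the supports meet, and $|x|+5$
otherwise. If $|x|=n-u$ with $u\leq3$, then $a(x)\leq n-5+u<n-4+u=b(x)$.

A set of size $w$ meets $c_w=\binom n5-\binom{n-w}5$ sets of size five. Put each
point of weight five into $P$ independently with probability
$2p/(c_{t-1}+c_t)$. This is at most one, since
$c_1+c_2=2\binom{n-1}4+\binom{n-2}4\geq2p$. At weights $t$ and $t-1$, the count
in \eqref{eq:meet} has mean $(1+\eps)p$ and $(1-\eps)p$, respectively, where
\[
 \eps=\frac{\binom{n-t}4}{c_{t-1}+c_t}=\Omega(1/n).
\]
By Chernoff's bound, \eqref{eq:meet} fails at any given point of these two
layers with probability $\exp(-\Omega(\eps^2p))=\exp(-\Omega(n^2))$. Some $P$
therefore works on both layers, and hence everywhere by monotonicity. The size
is at most $\binom n4+\binom n5=\binom{n+1}5$.
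\end{proof}

\subsection{Random symmetric functions}

\begin{proposition}\label{prop:symmetric}
With probability tending to one, a uniformly random symmetric Boolean function
has a tie-tolerant $k$-representation with $k=O((\log n)^3)$ and
$O(2^n(\log n)^3/n)$ prototypes.
\end{proposition}

\begin{proof}
Write $\tilde f(x)=e_{|x|}$, where $e_0,\ldots,e_n$ are independent uniform
signs, and put $\ell=\lceil2\log_2n\rceil$. With probability tending to one,
$f$ is non-constant and no sequence $e_w,e_{w+2},\ldots,e_{w+2\ell}$
alternates. Assume this. We first find real numbers $y_0,\ldots,y_n$, all of
modulus $O(\ell)$, such that
\begin{equation}\label{eq:layers}
 e_w\bigl(wy_{w-1}+(n-w)y_{w+1}\bigr)\geq n\qquad(0\leq w\leq n).
\end{equation}
The undefined terms $y_{-1}$ and $y_{n+1}$ have coefficient zero.

Even and odd $w$ involve disjoint variables, so we treat each parity
separately. Set $y_0=y_n=0$. Choose $u=n/2+O(\ell)$ of the given parity with
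$e_u=e_{u+2}$. For $w<u$ of that parity, in increasing order, put
$y_{w+1}=e_ws_w$, where
\[
 s_w=\begin{cases}
 (n+ws_{w-2})/(n-w),&w\geq2\text{ and }e_{w-2}=-e_w,\\
 n/(n-w),&\text{otherwise}.
 \end{cases}
\]
This satisfies \eqref{eq:layers} for those $w$. The first case occurs at most
$\ell$ times in succession, and gives $s_w\leq3+(1+O(\ell/n))s_{w-2}$. Hence
$s_w=O(\ell)$. Treat $w>u+2$ in the same way, starting from the top. The only
variable left is $y_{u+1}$, which occurs in the constraints for $u$ and $u+2$.
These have the same sign, so a sufficiently large constant multiple of
$e_u\ell$ satisfies both.

Let $L\geq1$, with $L=O(\ell)$, bound all $|y_w|$. Put
$p=\lceil K_2L^2\ln n\rceil$, for a large absolute constant $K_2$, and
$s=p/L$. Independently, make each point of weight $w$ a positive prototype with
probability $(p+sy_w)/n$, a negative prototype with probability $(p-sy_w)/n$,
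and neither otherwise. By \eqref{eq:layers}, the number of neighbours of $x$
labelled $f(x)$ has mean at least $p+s$, and the number with the other label
has mean at most $p-s$. The two means sum to $2p$.

The probability that either count deviates from its mean by more than $s-2$ is
at most $4\exp(-\Omega(s^2/p))\leq n^{-3}$. This event is independent of the
corresponding events at all points other than $x$ and the $\binom n2$ points at
distance two. By the Lov\'asz local lemma \cite[Chapter~5]{AS16}, there is an
outcome in which none of them occurs. Each ball $B_1(x)$ then contains at least
$p$ prototypes labelled $f(x)$ and at most $p-1$ with the other label, so
$(P,p;N,p)$ is a quota system for $f$. Every point has at most $2p+2s\leq4p$
neighbouring prototypes, and double counting gives $m\leq4pM/n$.
\end{proof}

\section{Open problems}
\label{sec:open}

\paragraph{The number of representable functions.}
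The factor $n^{-8}$ in Theorem~\ref{thm:main} comes only from
Lemma~\ref{lem:regular}. We do not know whether the number of functions with a
proper representation is at most $2^{(1-\delta)2^n}$ for some $\delta>0$. A
proof would have to handle radii that vary between large regions of the cube.

\paragraph{Other rules for ties.}
One may instead let every prototype tied with the $k$th take part in the vote.
Lemma~\ref{lem:radius} does not apply to this rule. Anthony's counting argument
does, so the best almost-all constant lies between $c_\ast$ and $1/2$. Its
value is not determined here.

\paragraph{Symmetric functions.}
We have no matching lower bounds for Propositions~\ref{prop:threshold}
and~\ref{prop:symmetric}. In particular, we do not know whether almost every
symmetric function has a tie-tolerant representation with $2^{cn}$ prototypes
for some constant $c<1$.

\end{document}
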